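# Sharp tail exponents for the random entropy of a Vapnik–Chervonenkis class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be the random VC entropy, on $n$ independent points, of a class of VC dimension at most $d$. Fan proved a Bernstein inequality for $H$ with the true variance and a linear term of order $\sqrt n$. We show that $\sqrt n$ can be replaced by $\sqrt d$, and that this order is optimal in the worst case for large $d\le n$. Our main result bounds both tails of $H$ in terms of $d$ and $\mathbf E[H]$, for every $n$. We construct i.i.d. examples that attain the exponents of these bounds as $d\to\infty$, when the deviation and the bound on the mean are proportional to $d$. The bounds improve the Poisson bounds of Boucheron, Lugosi and Massart, and they decay doubly exponentially. We also obtain $\mathrm{Var}(H)\le 2d$ and $\mathbf E[2^H]\le(\log_2e)^d\,2^{\mathbf E[H]}$, where the constants $2$ and $\log_2e$ are best possible.

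*Keywords:* concentration inequalities; VC entropy; self-bounding functions; Bernstein's inequality; lower bounds

*MSC:* Primary 60E15, 60F10; Secondary 05D05

## 1. Introduction

The Vapnik–Chervonenkis (VC) entropy measures the size of a class of sets as seen by a sample. Its concentration is what allows this size to be estimated from the data.

Let $\xi_1,\dots,\xi_n$ be independent random variables with values in $\mathcal X$, and let $\mathcal A$ be a nonempty class of subsets of $\mathcal X$. The random VC entropy is
$$H=\log_2\big|\{A\cap\{\xi_1,\dots,\xi_n\}:A\in\mathcal A\}\big|.$$
Denote by $\Pi(x,y)=x\ln(x/y)-x+y$ the Cramér function of the Poisson law with mean $y$. Boucheron, Lugosi and Massart [2] proved that, with $\mu=\mathbf E[H]$,
$$\mathbf P(H\ge\mu+t)\le e^{-\Pi(\mu+t,\,\mu)},\qquad \mathbf P(H\le\mu-t)\le e^{-\Pi(\mu-t,\,\mu)},\tag{1}$$
for $t>0$ and $0<t<\mu$ respectively. They also compared the annealed entropy with the expected one:
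$$\log_2\mathbf E[2^H]\le(\log_2e)\,\mathbf E[H].\tag{2}$$
Their proof uses only that $H$ is self-bounding; see [3, 12] for extensions of that notion.

Fan [6, Theorem 3.3] noted that $\mathrm{Var}(H)\le\mathbf E[H]$. He applied his Gaussian martingale inequality to get a bound with the true variance: for $t>0$,
$$\mathbf P\big(\pm(H-\mathbf E[H])\ge t\big)\le\exp\Big\{-\frac{t^2}{2\big(\mathrm{Var}(H)+\frac{2^{3/2}}3\,t\sqrt n\big)}\Big\}.\tag{3}$$
His optimality example concerns martingales with unbounded differences, so it does not tell whether (3) can be improved.

Suppose that $\mathcal A$ has VC dimension at most $d$. The mean of $H$ can still be of order $d\log(n/d)$, so (1), (2) and (3) all deteriorate as $n$ grows. In this paper we determine how far they can be improved for such classes. We prove that $\sqrt n$ in (3) can be replaced by $\sqrt d$, and by nothing of smaller order when $n\ge d\to\infty$. In particular, Fan's order is correct when the class is unrestricted.

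Our main result is the exact worst-case exponent of both tails. Define
$$G(x)=\begin{cases}x,&0\le x\le2,\\ x\log_2x-(x-1)\log_2(x-1),&x\ge2.\end{cases}$$
This is a concave, continuously differentiable bijection of $[0,\infty)$. For $u>0$ and $0<\alpha\le\infty$, set
$$I_+(\alpha,u)=\inf_{0<m\le\alpha}\Pi\big(G^{-1}(m+u),\,m\big),\qquad I_-(\alpha,u)=\inf_{0<m\le\alpha-u}\Pi\big(m,\,G^{-1}(m+u)\big),$$
where $m$ is finite and $I_-$ is defined for $u<\alpha$. We show that $\mathbf E[H]\le\alpha d$ implies
$$\mathbf P\big(\pm(H-\mathbf E[H])\ge ud\big)\le e^{-d\,I_\pm(\alpha,u)}.\tag{4}$$
For every such $\alpha$ and $u$, we construct i.i.d. examples that attain the exponent in (4) as $d\to\infty$.

For each fixed $d$ and all $t\ge4d$, the worst-case upper and lower tails are $\exp\{-\Theta(t\,2^{t/d})\}$ and $\exp\{-\Theta(d\,2^{t/d})\}$, with absolute constants. We also prove an additive form of (2), whose constant is optimal:
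$$\log_2\mathbf E[2^H]\le\mathbf E[H]+d\log_2\log_2e,\qquad \log_2\log_2e=0.5287\ldots$$

Our method draws on three earlier ideas.

- The shifting of Alon [1] and Frankl [7] replaces a trace by a hereditary family.
- We compare random deletion in this family with a change of weight in its generating polynomial. The weight $2^a-1$ that appears is the one in Samorodnitsky's comparison of noise with erasures [13].
- We conclude with Marton's coupling [9], using the cost functions of Dembo [5] and Samson [14].

The threshold $2d$ in the examples is Cover's capacity [4].

Section 2 proves the bounds on the Laplace transform. Section 3 gives the tail bounds and the examples that attain them. Section 4 returns to inequality (3).

## 2. Concentration inequalities for VC entropies

For a family $\mathcal C$ of subsets of $[n]=\{1,\dots,n\}$ and $I\subseteq[n]$, write $\mathcal C_I=\{C\cap I:C\in\mathcal C\}$. Let $\dim\mathcal C$ be the largest size of a set $I$ with $|\mathcal C_I|=2^{|I|}$. For $x\in\mathcal X^n$, put
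$$\mathcal C(x)=\big\{\{i:x_i\in A\}:A\in\mathcal A\big\},\qquad H(x)=\log_2|\mathcal C(x)|,\qquad D(x)=\dim\mathcal C(x).$$
We assume that $H$ and $D$ are measurable, and we use the same letters for their values at $(\xi_1,\dots,\xi_n)$. If $\mathcal A$ has VC dimension at most $d$, then $D\le d$.

Each tail has its own pair of functions:
$$\varphi_+(\lambda)=\ln(1+\lambda),\quad c_+(p)=\Pi(1,p);\qquad\quad \varphi_-(\lambda)=1-e^{-\lambda},\quad c_-(p)=\Pi(p,1).$$
We omit the sign in statements that hold for both. The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi'(0)=1$. For $\lambda\ge0$,
$$\varphi(\lambda)=\min_{0<p\le1}\{\lambda p+c(p)\},\quad\text{with the minimum at }p=\varphi'(\lambda).\tag{5}$$
Call $(\lambda,\theta)$ *admissible* if $\lambda>0$ and $\varphi(\lambda)\le\theta\le\lambda$. For such a pair, write $a=\varphi(\lambda)/\theta\in(0,1]$. Finally, set
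$$w(a)=-\log_2(2^a-1)\ge0.$$

### 2.1. Random deletion of points

The following proposition limits the entropy that is lost when points are deleted at random.

**Proposition 2.1.** *Fix a sign and an admissible pair $(\lambda,\theta)$. Let $\mathcal C$ be a nonempty family of subsets of $[n]$. Let $\varepsilon_1,\dots,\varepsilon_n\in\{0,1\}$ be adapted to a filtration $(\mathcal G_i)$, with $p_i=\mathbf P(\varepsilon_i=1\mid\mathcal G_{i-1})>0$, and let $I=\{i:\varepsilon_i=1\}$. Then*
$$\theta\big(\log_2|\mathcal C|-w(a)\dim\mathcal C\big)\le\lambda\,\mathbf E\big[\log_2|\mathcal C_I|\big]+\sum_{i=1}^n\mathbf E[c(p_i)].\tag{6}$$

*Proof.* **Step 1: shifting [1, 7].** The shift at $i$ replaces each $C\in\mathcal C$ containing $i$ by $C\setminus\{i\}$, unless the latter is already in $\mathcal C$. It preserves $|\mathcal C|$.

The shift does not increase any $|\mathcal C_J|$. This is clear if $i\notin J$. If $i\in J$, consider a pair $B$, $B\cup\{i\}$ with $B\subseteq J\setminus\{i\}$. If one of the two is a trace after the shift, then one was a trace before. If $B\cup\{i\}$ is a trace after the shift, it comes from a set that could not be shifted, so both were traces before.

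Repeated shifting ends with a family $\Delta$ that is closed under taking subsets and satisfies $|\Delta|=|\mathcal C|$ and $|\Delta_J|\le|\mathcal C_J|$ for all $J$. If $B\in\Delta$, then $|\mathcal C_B|\ge|\Delta_B|=2^{|B|}$, so $|B|\le\dim\mathcal C$. Define
$$Z(z_1,\dots,z_n)=\sum_{B\in\Delta}\prod_{i\in B}z_i,\qquad Z(z)=Z(z,\dots,z).$$
Then $Z(\varepsilon_1,\dots,\varepsilon_n)=|\Delta_I|$. When the other variables are nonnegative, $Z$ has the form $Z_0+z_iZ_1$ with $0\le Z_1\le Z_0$ and $Z_0\ge1$, because $\Delta$ is closed under taking subsets.

**Step 2: deletion.** Put $z=2^{\varphi(\lambda)/\lambda}-1$. We claim that, for $v\in[0,1]$ and $s=\log_2(1+v)$,
$$\lambda\log_2(1+zv)\le\varphi(\lambda s).\tag{7}$$
Let $g(s)=\varphi(\lambda s)/\lambda$. The derivative of $v\mapsto2^{g(s)}$ is $2^{g(s)-s}g'(s)$, a product of two positive nonincreasing functions. Hence $v\mapsto2^{g(s)}$ is concave. It therefore lies above its chord $1+zv$ on $[0,1]$, which is (7).

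Let $U_i=\log_2Z(\varepsilon_1,\dots,\varepsilon_i,z,\dots,z)$. With the $\mathcal G_{i-1}$-measurable ratio $v=Z_1/Z_0\in[0,1]$, inequalities (7) and (5) give
$$\lambda\,\mathbf E[U_{i-1}-U_i\mid\mathcal G_{i-1}]=\lambda\log_2(1+zv)-\lambda p_is\le\varphi(\lambda s)-\lambda sp_i\le c(p_i).$$
Summing over $i$, we get
$$\lambda\log_2Z(z)\le\lambda\,\mathbf E\big[\log_2|\mathcal C_I|\big]+\sum_{i=1}^n\mathbf E[c(p_i)].\tag{8}$$

**Step 3: change of weight.** Put $y=2^a-1\in(0,1]$ and $\rho=\theta/\lambda\in(0,1]$, so that $z=(1+y)^\rho-1$. We show that $Z(y)^\rho\le Z(z)$ for every family closed under taking subsets, including the empty family.

We use induction on $n$, the case $n=0$ being clear. Split off the last coordinate, so that $Z(y)=Z_0(y)+yZ_1(y)$. The increments of $r\mapsto r^\rho$ are nonincreasing and $Z_1(y)\le Z_0(y)$. Hence
$$Z(y)^\rho-Z_0(y)^\rho\le\big((1+y)Z_1(y)\big)^\rho-Z_1(y)^\rho=zZ_1(y)^\rho.$$
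The induction hypothesis applies to $Z_0$ and $Z_1$, and gives $Z(y)^\rho\le Z_0(z)+zZ_1(z)=Z(z)$.

Finally, $Z(y)\ge|\mathcal C|\,y^{\dim\mathcal C}$ by Step 1. Thus the left side of (8) is at least the left side of (6). ∎

### 2.2. Bounds on the Laplace transform

**Theorem 2.1.** *Let $\xi_1,\dots,\xi_n$ be independent, and let $\mathcal A$ be any nonempty class. If $(\lambda,\theta)$ is admissible for $\varphi_+$, then*
$$\mathbf E\big[e^{\theta(H-w(a)D)}\big]\le e^{\lambda\mathbf E[H]}.\tag{9}$$
*If $(\lambda,\theta)$ is admissible for $\varphi_-$, then*
$$\mathbf E\big[e^{-\lambda H}\big]\le e^{-\theta(\mathbf E[H]-w(a)\mathbf E[D])}.\tag{10}$$

**Remark 2.1.** At the endpoint $\theta=\varphi(\lambda)$ we have $w(a)=0$, and (9) and (10) are the Poisson bounds of [2] that lead to (1). At the other endpoint $\theta=\lambda$, they control $H-\mathbf E[H]$ through $D$ alone.

*Proof of Theorem 2.1.* Let $P=\mu_1\otimes\dots\otimes\mu_n$ be the law of the sample. Take $F=\theta(H-w(a)D)$ for (9) and $F=-\lambda H$ for (10). Let $Q$ be the probability measure proportional to $e^FP$, and let $K$ be its relative entropy with respect to $P$. Then
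$$\ln\mathbf E_P[e^F]=\mathbf E_Q[F]-K.\tag{11}$$
Under $Q$, the $i$-th coordinate has a positive conditional density $r_i=r_i(\,\cdot\mid y_1,\dots,y_{i-1})$ with respect to $\mu_i$. By the chain rule,
$$K=\sum_{i=1}^n\mathbf E_Q\Big[\int\Pi(r_i,1)\,d\mu_i\Big].\tag{12}$$

*Upper tail.* Draw $Y$ from $Q$. For each $i$, using fresh randomness, set $\varepsilon_i=1$ and $X_i=Y_i$ with probability $p_i=\min\{1,1/r_i(Y_i)\}$. Otherwise set $\varepsilon_i=0$ and draw $X_i$ from the law proportional to $(1-r_i)_+\mu_i$. If that measure vanishes, this case has probability zero.

Given the first $i-1$ coordinates of $X$ and $Y$, the law of $X_i$ is
$$\min\{r_i,1\}\mu_i+(1-r_i)_+\mu_i=\mu_i.$$
So $X$ has law $P$. Since $rc_+(1/r)=\Pi(r,1)$ and $\Pi\ge0$, formula (12) gives $\sum_i\mathbf E[c_+(p_i)]\le K$.

The vectors $X$ and $Y$ agree on $I=\{i:\varepsilon_i=1\}$, so $|\mathcal C(Y)_I|\le|\mathcal C(X)|$. Apply Proposition 2.1 to $\mathcal C(Y)$ for each fixed value of $Y$, use this bound, and integrate. We obtain
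$$\mathbf E_Q[F]\le\lambda\mathbf E_P[H]+K.$$
By (11), this is (9).

*Lower tail.* Draw $X$ from $P$, and construct $Y_1,\dots,Y_n$ in order. Set $\varepsilon_i=1$ and $Y_i=X_i$ with probability $p_i=\min\{1,r_i(X_i)\}$. Otherwise set $\varepsilon_i=0$ and draw $Y_i$ from the law proportional to $(r_i-1)_+\mu_i$.

Given the first $i-1$ coordinates of $X$ and $Y$, the variable $Y_i$ has law $r_i\mu_i$. So $Y$ has law $Q$. Since $X_i$ is independent of $Y_1,\dots,Y_{i-1}$, formula (12) gives $\sum_i\mathbf E[c_-(p_i)]\le K$.

For a fixed value of $X$, the probability $p_i$ is determined by the first $i-1$ steps. So Proposition 2.1 applies to $\mathcal C(X)$, and now $|\mathcal C(X)_I|\le|\mathcal C(Y)|$. Integrating, we get
$$\theta\big(\mathbf E_P[H]-w(a)\mathbf E_P[D]\big)\le\lambda\mathbf E_Q[H]+K.$$
By (11), this is (10). ∎

**Corollary 2.1.** *Assume in addition that $\mathcal A$ has VC dimension at most $d$, where $d\ge1$. Then, for $\lambda>0$,*
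$$\ln\mathbf E\big[e^{\pm\lambda(H-\mathbf E[H])}\big]\le d\lambda\,w\big(\varphi_\pm(\lambda)/\lambda\big)\le d\lambda^2.\tag{13}$$
*Consequently, for $t>0$,*
$$\mathbf P\big(\pm(H-\mathbf E[H])\ge t\big)\le e^{-t^2/(4d)}.\tag{14}$$
*Moreover,*
$$\mathrm{Var}(H)\le2d,\qquad\mathbf E[2^H]\le(\log_2e)^d\,2^{\mathbf E[H]}.\tag{15}$$

*Proof.* The first inequality in (13) is Theorem 2.1 with $\theta=\lambda$. The second is equivalent to $f(\lambda)\le\varphi(\lambda)/\lambda$, where $f(\lambda)=\log_2(1+2^{-\lambda})\in(0,1]$. Now $f(0)=1$ and $f'=-(1-2^{-f})\le-f/2$. Therefore
$$f(\lambda)\le e^{-\lambda/2}\le\frac{1-e^{-\lambda}}\lambda\le\frac{\ln(1+\lambda)}\lambda.$$
Markov's inequality gives (14), and letting $\lambda\to0$ gives the variance bound. For the last assertion, take $\lambda=\ln2$ in (13) and note that $2^{\varphi_+(\lambda)/\lambda}-1=\ln2$. ∎

**Remark 2.2.** Two of these consequences can also be reached with known tools. Let $H^{(i)}$ be the entropy without the $i$-th point. The edge-density lemma of Haussler, Littlestone and Warmuth [8] implies $\sum_i(H-H^{(i)})^2\le2d$. The Efron–Stein inequality then gives the variance bound, and Maurer's inequality [10] gives the upper tail in (14). The sharp exponents below use Theorem 2.1 itself.

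## 3. Optimal tail bounds

Denote by $\pi_\pm(d,\alpha,u)$ the supremum of $\mathbf P\big(\pm(H-\mathbf E[H])\ge ud\big)$. The supremum is over all $n$, all independent samples of size $n$, and all classes of VC dimension at most $d$ for which $\mathbf E[H]\le\alpha d$. The value $\alpha=\infty$ imposes no condition on the mean.

### 3.1. The extremal example

Let $\xi_1,\dots,\xi_n$ be i.i.d. and uniform on $[0,1]$. Let $\mathcal A$ consist of the subsets of $[0,q]$ with at most $d$ elements, where $0<q\le1$. Its VC dimension is $d$. The number $N$ of sample points in $[0,q]$ is binomial with parameters $(n,q)$, and almost surely
$$H=g_d(N),\qquad\text{where }g_d(k)=\log_2\sum_{j=0}^d\binom kj\le k.$$
We call this model $\mathcal M(d,n,q)$.

For $k\le2d$ we have $k-1\le g_d(k)\le k$. For $k\ge2d$ the sum lies between $\binom kd$ and $(d+1)\binom kd$. By Stirling's formula, as $d\to\infty$,
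$$g_d(k_d)/d\to G(x)\quad\text{whenever }k_d/d\to x>0.\tag{16}$$
Fix $y>0$ and consider $\mathcal M(d,d^2,y/d)$. For integers $k_d$ with $k_d/d\to x>0$,
$$\mathbf P(N=k_d)=e^{-d\,\Pi(x,y)+o(d)},\qquad\mathbf E[H]/d\to G(y).\tag{17}$$
The first statement is again Stirling's formula. The second follows from (16), since $N/d\to y$ in $L^2$ and $0\le H\le N$.

### 3.2. The exact exponent

**Theorem 3.1.** *Let $u>0$ and $0<\alpha\le\infty$. For the lower tail, assume $u<\alpha$. Then $\pi_\pm(d,\alpha,u)\le e^{-dI_\pm(\alpha,u)}$ for every $d\ge1$, and*
$$\lim_{d\to\infty}\frac1d\ln\pi_\pm(d,\alpha,u)=-I_\pm(\alpha,u).\tag{18}$$
*The limit is unchanged if only i.i.d. samples are allowed.*

**Remark 3.1.**

1. For finite $\alpha$, the exponents given by (1) are $\Pi(\alpha+u,\alpha)$ and $\Pi(\alpha-u,\alpha)$. Both $\Pi(m+u,m)$ and $\Pi(m,m+u)$ decrease strictly in $m$. Also $G^{-1}(h)\ge h$, with equality exactly when $h\le2$. Hence (1) has the optimal exponent precisely when both the mean and the level to be reached are at most $2d$. Otherwise (4) is exponentially smaller.

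2. Half-spaces are extremal too. Take the open half-spaces through the origin in $\mathbb R^d$, and a law that mixes a standard Gaussian with an atom at the origin. By Cover's formula [4], $N\ge1$ nonzero points have $2\sum_{j<d}\binom{N-1}j$ traces, up to the possible addition of the empty one. So (16) and (17) hold for this model as well.

*Proof of Theorem 3.1.* **Upper bound.** The mean is always finite and $I_\pm$ is nonincreasing in $\alpha$, so we may assume $\alpha<\infty$. Put $\beta=\alpha$ for the upper tail and $\beta=\alpha-u$ for the lower tail. By Theorem 2.1 and Markov's inequality, every admissible pair satisfies
$$-\frac1d\ln\pi_\pm(d,\alpha,u)\ge\theta\big(u-w(a)\big)-(\lambda-\theta)\beta.\tag{19}$$
For $m\in(0,\beta]$, define $x,a,\lambda,\theta$ by
$$x=G^{-1}(m+u),\qquad a=G'(x),\qquad\varphi'(\lambda)=m/x,\qquad\theta=\varphi(\lambda)/a.$$
Since $x>m$ and $0<a\le1$, we have $\lambda>0$ and $\theta\ge\varphi(\lambda)$. All four quantities are continuous in $m$.

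For $x\le2$ we have $a=1$ and $w(a)=0$. For $x\ge2$ we have $a=\log_2\frac x{x-1}$ and $w(a)=\log_2(x-1)$. In both cases $G(x)=ax+w(a)$, that is, $u-w(a)=ax-m$. By (5), the right side of (19) equals
$$\varphi(\lambda)x-\theta m-(\lambda-\theta)\beta=x\,c(m/x)-(\lambda-\theta)(\beta-m).\tag{20}$$

If $\theta\le\lambda$ at $m=\beta$, choose $m=\beta$. Otherwise, note that as $m\downarrow0$ we have $\lambda\to\infty$, while $a$ has a positive limit. Thus $\theta/\lambda\to0$, and by continuity we can choose $m\in(0,\beta)$ with $\theta=\lambda$.

In either case the pair is admissible and the last term of (20) vanishes. Since $xc_+(m/x)=\Pi(x,m)$ and $xc_-(m/x)=\Pi(m,x)$, the value of (20) is at least $I_\pm(\alpha,u)$.

**Lower bound for the upper tail.** Fix $0<m\le\alpha$ and $x>G^{-1}(m+u)$. In $\mathcal M(d,d^2,m/d)$ we have $\mathbf E[H]\le\mathbf E[N]=md\le\alpha d$. By (16), for large $d$, the event $N=\lfloor xd\rfloor$ implies $H\ge(m+u)d$. Hence (17) gives
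$$\liminf_{d\to\infty}\frac1d\ln\pi_+(d,\alpha,u)\ge-\Pi(x,m).$$
Let $x\downarrow G^{-1}(m+u)$, and then optimize over $m$.

**Lower bound for the lower tail.** Fix $0<m'<m''<m\le\alpha-u$, and put $y=G^{-1}(m''+u)$. In $\mathcal M(d,d^2,y/d)$, by (17), we have $(m'+u)d\le\mathbf E[H]\le\alpha d$ for large $d$. The event $N=\lfloor m'd\rfloor$ implies $H\le m'd\le\mathbf E[H]-ud$. Hence
$$\liminf_{d\to\infty}\frac1d\ln\pi_-(d,\alpha,u)\ge-\Pi(m',y).$$
Let $m',m''\uparrow m$, and then optimize over $m$. ∎

### 3.3. Case of a fixed dimension

For large deviations, the same example gives the order of the exponent in every dimension.

**Theorem 3.2.** *For all $d\ge1$ and $u\ge4$,*
$$\exp\{-3\,du2^u\}\le\pi_+(d,\infty,u)\le\exp\{-\tfrac18\,du2^u\},$$
$$\exp\{-2\,d2^u\}\le\pi_-(d,\infty,u)\le\exp\{-\tfrac14\,d2^u\}.$$

*Proof.* Since $2^a-1\ge a\ln2$, the condition
$$(\ln2)\,\varphi(\lambda)\ge2^{1-u}\lambda\tag{21}$$
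implies $w(\varphi(\lambda)/\lambda)\le u-1$. By (13) and Markov's inequality, the tail probability is then at most $e^{-\lambda d}$.

For the upper tail take $\lambda=u2^u/8\ge2^{u-1}$. Then (21) holds because $(\ln2)^2(u-1)\ge u/4$. For the lower tail take $\lambda=2^u/4\ge4$. Then (21) holds because $(\ln2)(1-e^{-4})\ge1/2$. This proves both upper bounds.

Next consider $\mathcal M(d,n,d/n)$ with $n=\lceil2^{u+1}d\rceil\le3\cdot2^ud$. Here $\mathbf E[H]\le d$, and $N=n$ implies $H\ge d\log_2(n/d)\ge(u+1)d$. Since $\ln(3\cdot2^u)\le u$,
$$\pi_+(d,\infty,u)\ge(d/n)^n\ge\exp\{-3\,du2^u\}.$$

Finally consider $\mathcal M(d,n,1/2)$ with $n=\lfloor2^{u+1}d\rfloor$. For every $k\ge0$ we have $g_d(k)\ge d\log_2\frac{k+1}d$. This is trivial for $k<d$, and for $k\ge d$ it follows from $2^{g_d(k)}\ge\binom{k+1}d$. By Jensen's inequality and $\mathbf E[1/(N+1)]\le2/(n+1)$,
$$\mathbf E[H]\ge d\log_2\frac{n+1}{2d}\ge ud.$$
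On the event $N=0$ we have $H=0$. Thus $\pi_-(d,\infty,u)\ge2^{-n}\ge\exp\{-2\,d2^u\}$. ∎

### 3.4. Variance and annealed entropy

The next theorem shows that both constants in (15) are optimal. It also shows that the bound $\mathrm{Var}(H)\le\mathbf E[H]$ is asymptotically sharp up to $\mathbf E[H]=2d$, and no further.

**Theorem 3.3.** *Take suprema over all independent samples and all classes of VC dimension at most $d$. For each $0<\alpha\le\infty$,*
$$\lim_{d\to\infty}\frac1d\sup\big\{\mathrm{Var}(H):\mathbf E[H]\le\alpha d\big\}=\min\{\alpha,2\}.$$
*For every $d\ge1$,*
$$\frac{(\log_2e)^d}{e\sqrt d}\le\sup\frac{\mathbf E[2^H]}{2^{\mathbf E[H]}}\le(\log_2e)^d.$$

*Proof.* The upper bounds are (15) and $\mathrm{Var}(H)\le\mathbf E[H]$.

Fix $0<y<\min\{\alpha,2\}$ and consider $\mathcal M(d,d^2,y/d)$, where $\mathbf E[H]\le yd$. We have $0\le N-H\le1$ outside the event $N>2d$, whose probability is exponentially small in $d$. Since $N\le d^2$, it follows that $\|N-H\|_2=O(1)$. Therefore $\mathrm{Var}(H)\sim\mathrm{Var}(N)\sim yd$, which proves the first assertion.

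For the second, let $m=d\log_2e$ and consider $\mathcal M(d,n,m/n)$. Then $2^{\mathbf E[H]}\le2^m=e^d$. As $n\to\infty$,
$$\mathbf E[2^H]\ge\mathbf E\binom Nd=\binom nd\Big(\frac mn\Big)^d\longrightarrow\frac{m^d}{d!}.$$
It remains to use $d!\le e\sqrt d\,(d/e)^d$. ∎

## 4. Bernstein's inequality with the true variance

We now find the order of the best linear term in (3).

**Theorem 4.1.**

*(i) Let the sample be independent, let $\mathcal A$ have VC dimension at most $d$, where $d\ge1$, and put $b=\sqrt{\min\{d,n/8\}}$. Then, for $t>0$,*
$$\mathbf P\big(\pm(H-\mathbf E[H])\ge t\big)\le\exp\Big\{-\frac{t^2}{2(\mathrm{Var}(H)+bt)}\Big\}.\tag{22}$$

*(ii) For every $L\ge1$ there are $\kappa>0$ and $d_0$ with the following property. For all $n\ge d\ge d_0$ and each sign, there exist an i.i.d. sample of size $n$, a class of VC dimension $d$ and a number $t>0$ such that*
$$\mathbf P\big(\pm(H-\mathbf E[H])\ge t\big)>L\exp\Big\{-\frac{t^2}{2(\mathrm{Var}(H)+\kappa t\sqrt d)}\Big\}.\tag{23}$$

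Inequality (22) is stronger than (3) for all $n$ and $d$. Taking $d=n$ in (ii) shows that the factor $\sqrt n$ in (3) cannot be replaced by $o(\sqrt n)$ for either tail, even if a constant prefactor is allowed.

*Proof of Theorem 4.1.* (i) Write $v=\mathrm{Var}(H)$. Changing one sample point changes $H$ by at most $1$, so McDiarmid's inequality [11] bounds each tail by $e^{-2t^2/n}$. Together with (14), this gives the bound $e^{-t^2/(4b^2)}$, which implies (22) when $t\ge2b$.

When $t<2b$, we have $v+t^2\le2(v+bt)$. Cantelli's inequality then bounds each tail by
$$\frac v{v+t^2}\le\exp\Big\{-\frac{t^2}{v+t^2}\Big\}\le\exp\Big\{-\frac{t^2}{2(v+bt)}\Big\}.$$

(ii) Suppose that the assertion fails for some $L$. Then, for one of the two signs, there is a sequence of triples $(n,d,\kappa)$, with $n\ge d\to\infty$ and $\kappa\to0$, along which no example satisfies (23). Put
$$q=\frac d{2n},\qquad s^2=nq(1-q)\in[d/4,d/2].$$
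Passing to a subsequence, we may assume that $q$ converges.

*Upper tail.* Take a uniform sample on $[0,1]$. Let $\mathcal A$ consist of the sets with at most $d$ elements that are contained in $[0,q)$ or in $[q,2q)$. Let $N_1,N_2$ be the numbers of sample points in these intervals, and let $M=\max\{N_1,N_2\}$.

We always have $0\le H\le M+1$. On the event $M\le d$, almost surely $2^H=2^{N_1}+2^{N_2}-1$, so $|H-M|\le1$. Since $\mathbf E[N_j]=d/2$, the event $M>d$ has exponentially small probability, and $\mathbf E[M^4]=O(d^4)$. Hence $\|H-M\|_2=O(1)$.

The variables $(N_j-d/2)/s$ have bounded fourth moments. By the central limit theorem, $(H-d/2)/s$ converges in law, together with its first two moments, to
$$Y=\max\{\gamma_1,\gamma_2\}.$$
Here $(\gamma_1,\gamma_2)$ is a Gaussian pair with standard marginals and nonpositive correlation. By symmetry $\mathbf E[Y^2]=1$, while $\mathbf E[Y]>0$. So $\mathrm{Var}(Y)<1$.

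*Lower tail.* Let $\mathcal X=\mathbb F_2^d$, and let $\mathcal A$ consist of the sets $\{x:\ell(x)=1\}$, where $\ell$ is a linear form. Then $H$ is the rank of the sample, and the VC dimension is $d$. With probability $q$, let $\xi_i$ be uniform on a fixed subspace of dimension $r=\lfloor d/2\rfloor$; otherwise let $\xi_i=0$. Let $N$ count the draws of the first kind.

Given $N$, the entropy $H$ is the rank of a uniform $N\times r$ matrix over $\mathbb F_2$. The smaller of its left and right kernels has $2^{\min\{N,r\}-H}$ elements. Its expected size is
$$1+\big(2^{\min\{N,r\}}-1\big)2^{-\max\{N,r\}}\le2.$$
Hence $\|H-\min\{N,d/2\}\|_2=O(1)$. It follows that $(d/2-H)/s$ converges in law, together with its first two moments, to $Y=\max\{\gamma_1,0\}$. Again $\mathrm{Var}(Y)<1$.

*Conclusion.* In both cases (23) fails at $t=xs$ for every $x>0$. Since $\kappa\sqrt d/s\to0$, passing to the limit gives
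$$\mathbf P\big(Y-\mathbf E[Y]>x\big)\le L\exp\Big\{-\frac{x^2}{2\,\mathrm{Var}(Y)}\Big\}.$$
But $Y\ge\gamma_1$, so the left side is at least $\exp\{-x^2/2-O(x)\}$ as $x\to\infty$. This contradicts $\mathrm{Var}(Y)<1$. ∎
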